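# When Is the Expected Sliced Transport Embedding Lossless?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport-based embeddings represent a probability measure by the barycentric projection of a plan that couples it to a fixed reference. Liu et al. (2024) proposed using their expected sliced transport (EST) plans for this purpose. These plans split mass, so the resulting vector field might not determine the measure. We decide when it does, for references with a radially nonincreasing density that is smooth near the origin. In every dimension $d\ge2$, the EST embedding is injective on measures of finite variance if and only if the reference has **infinite fourth moment**. Thus Gaussian and uniform references lose information, while a Student reference with at most four degrees of freedom does not. The same criterion decides whether the sliced-Wasserstein gradient determines its target. We also prove that the embedding is $1$-Lipschitz for the Wasserstein distance when $d\ge3$, and that its optimal Hölder exponent in the plane is $1/2$.

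## 1 Introduction

Optimal transport (OT) turns probability measures into vectors. In linear OT (Wang et al., 2013), one fixes a reference $\rho$ and represents a target $\mu$ by the optimal map from $\rho$ to $\mu$. Nothing is lost, because this map pushes $\rho$ onto $\mu$. However, the map is expensive to compute and depends on $\mu$ only in a Hölder fashion (Delalande & Mérigot, 2023). For uniform references on convex bodies, a recent preprint identifies the optimal exponent as $1/3$ (OpenAI, 2026).

Slicing provides cheaper plans. Rowland et al. (2019) and Mahey et al. (2023) match point clouds by sorting their projections. Liu et al. (2024) lift such matchings for general discrete measures and average them over directions. This gives the EST plan, which Tanguy et al. (2025) extend to arbitrary measures. Liu et al. also classify point clouds using the barycentric projection of the EST plan. Unlike an optimal map, this projection does not push $\rho$ onto $\mu$. If both measures are standard Gaussians, it is $x\mapsto x/d$.

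This raises two questions. **Does the EST embedding determine the measure that it embeds?** And **how stable is it under changes of that measure?**

To our knowledge, neither question has been studied. The full family of one-dimensional transport maps does determine $\mu$ (Kolouri et al., 2016), but the EST embedding averages out the direction. The closest results concern another directional average, the sliced-Wasserstein gradient. Bonnotte (2013) showed that if this gradient vanishes at a positive density on a ball containing the target, then that density is the target. Later work studies its zeros more generally (Cozzi & Santambrogio, 2024; Vauthier et al., 2025) and uses it to recover barycentric coordinates (Díaz Martín & Murphy, 2026). The results on zeros compare a target with the reference itself. Here both targets are arbitrary.

Our contributions are:

1. An exact description of the pairs of measures with the same embedding (Proposition 2.5).
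2. A necessary and sufficient condition on a radial reference for injectivity (Theorem 2.6).
3. Sharp stability estimates in every dimension $d\geq 2$ (Theorem 2.7).

## 2 The Expected Sliced Embedding

### 2.1 Preliminaries

Let $d\ge2$, and let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. Write $\mathcal P_p$ for the probability measures on $\mathbb R^d$ with finite $p$-th moment. For $\mu\in\mathcal P_2$, let $q_\mu(\theta,\cdot)$ be the quantile function of $\theta\cdot y$ under $\mu$. Recall that
$$SW_2(\mu,\nu):=\|q_\mu-q_\nu\|_{L^2(\sigma\otimes dt)}\le d^{-1/2}\,W_2(\mu,\nu).$$

Let $\mu_{\theta,u}$ be a jointly measurable version of the conditional law of $y$ given $\theta\cdot y=u$. The EST plan (Liu et al., 2024; Tanguy et al., 2025) is
$$\bar\gamma^{\mu,\nu}=\int_{\mathbb S^{d-1}}\int_0^1\mu_{\theta,q_\mu(\theta,t)}\otimes\nu_{\theta,q_\nu(\theta,t)}\,dt\,d\sigma(\theta),$$
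and $\mathcal D_2(\mu,\nu)^2$ denotes its quadratic cost. Let $m_\mu(\theta,t)\in\mathbb R^d$ be the mean of $\mu_{\theta,q_\mu(\theta,t)}$. Jensen's inequality gives $m_\mu\in L^2(\sigma\otimes dt)$ and $\|m_\mu-m_\nu\|_{L^2}\le\mathcal D_2(\mu,\nu)$.

**Definition 2.1 (Radial reference).** A *radial reference* is a probability measure $\rho$ on $\mathbb R^d$ whose density is a nonincreasing function of $\|x\|$ and is $C^\infty$ near the origin.

We fix such a $\rho$, with no moment assumption. Let $R_*\le\infty$ be the radius of its support. All slices of $\rho$ have the same distribution function $F$. We write $s=F^{-1}:(0,1)\to(-R_*,R_*)$.

**Definition 2.2 (EST embedding).** The *EST embedding* of $\mu\in\mathcal P_2$ is the barycentric projection of $\bar\gamma^{\rho,\mu}$, that is,
$$T_\mu(x)=\int_{\mathbb S^{d-1}}m_\mu\big(\theta,F(\theta\cdot x)\big)\,d\sigma(\theta),\qquad T_\mu\in L^2(\rho;\mathbb R^d).$$

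Liu et al. subtract the identity map, which does not affect the differences $T_\mu-T_\nu$.

**Remark 2.3 (Discrete references).** The field $T_\mu$ is the limit of the embeddings computed from a sampled reference $X_1,\dots,X_N\sim\rho$. Indeed, if $r_i(\theta)$ is the rank of $\theta\cdot X_i$, the discrete barycentric projection is
$$b_i=\int N\int_{(r_i(\theta)-1)/N}^{r_i(\theta)/N}m_\mu(\theta,t)\,dt\,d\sigma(\theta).$$
For fixed $\theta$, the error in the integrand is a linear function of $m_\mu(\theta,\cdot)\in L^2(0,1)$, of norm at most $2$ into $L^2(\mathbb P)$. It tends to zero on continuous functions by the Glivenko–Cantelli theorem. Density and dominated convergence give $\mathbb E\|b_1-T_\mu(X_1)\|^2\to0$.

### 2.2 On lifting and averaging quantiles

For $f\in H^1(\mathbb S^{d-1})$, let
$$Df=f\theta+\nabla_{\mathbb S}f$$
be the gradient of its $1$-homogeneous extension. Lifting a quantile amounts to applying $D$. This is a weak form of the quantile sensitivity formula (Gourieroux et al., 2000), and our proof uses the support functions of Koshevoy & Mosler (1997).

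**Lemma 2.4.** *For $\mu\in\mathcal P_2$ and $a\in L^2(0,1)$, the function $f=\int_0^1a(t)q_\mu(\cdot,t)\,dt$ belongs to $H^1(\mathbb S^{d-1})$, and $Df=\int_0^1a(t)m_\mu(\cdot,t)\,dt$.*

We compare $T_\mu$ with the field
$$S_\mu(x)=\int\theta\,q_\mu\big(\theta,F(\theta\cdot x)\big)\,d\sigma(\theta).$$
When $\rho\in\mathcal P_2$, the Wasserstein gradient of $\frac12SW_2^2(\cdot,\mu)$ at $\rho$ is $x/d-S_\mu(x)$.

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. Given $\mu,\nu\in\mathcal P_2$ and $Y\in\mathcal H_\ell$, set
$$h(\theta,u)=(q_\mu-q_\nu)(\theta,F(u)),\qquad h_Y(u)=\int h(\theta,u)Y(\theta)\,d\sigma(\theta).\tag{1}$$

**Proposition 2.5.** *The following are equivalent:*

1. *$T_\mu=T_\nu$.*
2. *$S_\mu=S_\nu$.*
3. *For all $\ell\geq 0$ and $Y\in\mathcal H_\ell$, the function $h_Y$ agrees a.e. on $(-R_*,R_*)$ with a polynomial of degree at most $\ell-3$. For $\ell\le2$, this means $h_Y=0$.*

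Both statements are proved in Appendix A.

### 2.3 Injectivity of the embedding

Proposition 2.5 describes a large linear kernel. The main issue is whether this kernel contains the difference of the quantiles of two distinct probability measures.

**Theorem 2.6.** *Let $\rho$ be a radial reference.*

1. *The map $\mu\mapsto T_\mu$ is injective on $\mathcal P_2$ if and only if $\int\|x\|^4\,d\rho=\infty$.*
2. *If all moments of $\rho$ are finite, the map is not injective on $\mathcal P_p$ for any $2\le p<\infty$.*
3. *The map is always injective on finitely supported measures. If $R_*=\infty$, it is injective on compactly supported measures. If $\rho$ is Gaussian, it is injective on measures satisfying $\int e^{\lambda\|y\|}d\mu<\infty$ for all $\lambda>0$.*

*The counterexamples in 1 and 2 consist of a measure and its image under $y\mapsto-y$. All statements also hold for $\mu\mapsto S_\mu$.*

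*Sketch of the proof.* The complete proof is in Appendix B.

If the fourth moment is infinite, square-integrable polynomials are affine. Hence $h=c_0(\theta)+c_1(\theta)u$. Comparing means eliminates $c_0$, and comparing second moments eliminates $c_1$.

If the fourth moment is finite, the kernel contains $\cos5\alpha\,(u^2-\int s^2)$, where $\alpha$ is the angle in the plane. We realize a small multiple of this function as a difference of quantiles in three steps:

1. Choose a heavy-tailed, square-integrable quantile function that dominates $s^2$ and its first two derivatives in the tails.
2. Perturb it in a direction-dependent way, keeping its first two moments fixed.
3. Prove that the inverse Radon transform of the perturbed slices is nonnegative. ∎

### 2.4 Stability of the embedding

**Theorem 2.7.** *Let $\rho$ be a radial reference and $\mu,\nu\in\mathcal P_2$. If $d\ge3$, then*
$$\|T_\mu-T_\nu\|_{L^2(\rho)}\le\sqrt d\,SW_2(\mu,\nu)\le W_2(\mu,\nu),$$
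*with equality when $\nu$ is a translate of $\mu$. If $d=2$, then*
$$\|T_\mu-T_\nu\|_{L^2(\rho)}^2\le W_2(\mu,\nu)\,\mathcal D_2(\mu,\nu).$$
*In particular, the embedding is $1/2$-Hölder on measures supported in the unit disc. This exponent is optimal for every radial reference, even among uniform point clouds.*

The proof is in Appendix C. Lifting costs one derivative, while averaging over directions gains $(d-1)/2$ derivatives. The two balance when $d=3$.

## 3 Examples

### 3.1 Student references

A Student distribution has infinite fourth moment exactly when it has at most four degrees of freedom. With such a reference and $d\ge3$, the EST embedding is an injective $1$-Lipschitz map from all of $(\mathcal P_2,W_2)$ into $L^2(\rho;\mathbb R^d)$.

### 3.2 Sampled point clouds

By Theorem 2.7, $T$ is continuous on $(\mathcal P_2,W_2)$. It is therefore the unique continuous extension of the embedding of point clouds.

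Suppose $d\ge3$ and $\mu$ is supported in the unit ball. Its empirical measure $\mu_n$ satisfies
$$\mathbb E\|T_{\mu_n}-T_\mu\|_{L^2(\rho)}^2\le2d/\sqrt n,$$
because on each slice $W_2^2\le2W_1$ and $\mathbb EW_1\le n^{-1/2}$.

For a Gaussian or uniform reference, sample the two measures of a counterexample from Theorem 2.6. The embeddings of the two clouds converge to the same limit, although their Wasserstein distance has a positive limit.

## 4 Conclusions

Among radial references, the fourth moment alone decides whether the EST embedding is lossless on $\mathcal P_2$. The dimension alone decides its optimal Hölder exponent. We have not treated non-radial references. We also leave open whether a compactly supported reference distinguishes all compactly supported targets.

## A Proof of Proposition 2.5: Measures with the same embedding

### A.1 Preliminaries on lifting

*Proof of Lemma 2.4.* First let $a=\mathbf 1_{(t_0,1)}$. The function
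$$\Lambda(\xi)=\max\Big\{\int w(y)\,\xi\cdot y\,d\mu:\ 0\le w\le1,\ \int w\,d\mu=1-t_0\Big\}$$
is convex, Lipschitz and $1$-homogeneous. For $\xi=\theta$, one maximizer $w$ equals $1$ above the hyperplane $\theta\cdot y=q_\mu(\theta,t_0)$, is constant on it, and vanishes below it. Hence $\Lambda=f$ on the sphere, and
$$\int wy\,d\mu=\int_{t_0}^1m_\mu(\theta,t)\,dt$$
is a subgradient of $\Lambda$ at $\theta$. It equals $Df(\theta)$ for almost every $\theta$.

Such functions $a$ span a dense subspace of $L^2(0,1)$. Both integrals in the lemma are bounded operators from $L^2(0,1)$ to $L^2(\sigma)$, and $D$ is closed. The general case follows. ∎

### A.2 Two auxiliary results

Let $\rho^R$ be the uniform probability measure on the ball of radius $R$, and let $\bar\rho^R$ be its slice. Since the density of $\rho$ is radially nonincreasing,
$$\rho=\int\rho^R\,d\kappa(R)$$
for a probability measure $\kappa$. Call $R$ *dominated* if $\rho^R\le C\rho$ for some $C$. Every $R<R_*$ is dominated, and so is $\kappa$-almost every $R$.

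The orthonormal polynomials $U_k$ of $\bar\rho^R$ are multiples of the Gegenbauer polynomials $C_k^{d/2}(u/R)$. Let
$$\mathcal V_k=\mathcal H_k\oplus\mathcal H_{k-2}\oplus\cdots$$
be the space of homogeneous polynomials of degree $k$, restricted to the sphere. Its dimension is $n_k=\binom{k+d-1}{d-1}$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$, applied componentwise to vector fields.

The first lemma is the classical singular value decomposition of the Radon transform on a ball (Davison, 1981).

**Lemma A.1.** *If $G(\theta,u)=\sum_kG_k(\theta)U_k(u)$ belongs to $L^2(\sigma\otimes\bar\rho^R)$, then*
$$\int\Big\|\int G(\theta,\theta\cdot x)\,d\sigma(\theta)\Big\|^2d\rho^R(x)=\sum_k n_k^{-1}\|\Pi_kG_k\|_{L^2(\sigma)}^2.$$

*Proof.* The measure $\rho^R$ is a projection of the uniform measure on the sphere of radius $R$ in $\mathbb R^{d+2}$. On that sphere the functions $U_k(\theta\cdot x)$ are zonal harmonics. Therefore
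$$\int U_k(\theta\cdot x)U_j(\theta'\cdot x)\,d\rho^R=\delta_{jk}\,C_k^{d/2}(\theta\cdot\theta')/n_k.$$
The generating function of the $C_k^{d/2}$ is the Poisson kernel of $\mathbb S^{d-1}$ divided by $1-r^2$. Thus $C_k^{d/2}(\theta\cdot\theta')$ is the kernel of $\Pi_k$. This proves the identity for finite sums, and both sides are continuous in $G$. ∎

**Lemma A.2.** *For $f\in H^1(\mathbb S^{d-1})$, we have $\Pi_kDf=\Pi_kD\Pi_{k+1}f$. Each of $\Pi_kDf$ and $\Pi_k(f\theta)$ vanishes if and only if $\Pi_{k+1}f=0$.*

*Proof.* Let $Z$ be a homogeneous polynomial vector field of degree $k$. Integration by parts on the sphere gives
$$D^*Z=(d+k)\,\theta\cdot Z-\operatorname{div}Z\in\mathcal V_{k+1}.$$
Given $Y\in\mathcal H_\ell\subset\mathcal V_{k+1}$, take for $Z$ the gradient of its $(k+1)$-homogeneous extension. Then
$$D^*Z=\big(k+1+\ell(\ell+d-2)\big)Y,\qquad \theta\cdot Z=(k+1)Y.$$
So both $Z\mapsto D^*Z$ and $Z\mapsto\theta\cdot Z$ map $\mathcal V_k^d$ onto $\mathcal V_{k+1}$. The claims follow by duality. ∎

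### A.3 The proof

Fix a dominated $R$, and set $h_k=\int h(\cdot,u)U_k(u)\,d\bar\rho^R(u)$. By Lemma 2.4, the corresponding coefficient of $(m_\mu-m_\nu)(\theta,F(u))$ is $Dh_k$. Lemma A.1 gives
$$\|T_\mu-T_\nu\|^2_{L^2(\rho^R)}=\sum_kn_k^{-1}\|\Pi_kDh_k\|^2.\tag{2}$$
The same formula holds for $S_\mu-S_\nu$, with $h_k\theta$ in place of $Dh_k$.

By Lemma A.2, either sum vanishes exactly when $\Pi_{k+1}h_k=0$ for all $k$. Equivalently, for each $Y\in\mathcal H_\ell$, the function $h_Y$ is orthogonal to every $U_k$ with $k\ge\ell-1$ and $k\equiv\ell-1 \pmod 2$.

Since $h(-\theta,-u)=-h(\theta,u)$ a.e., the function $h_Y$ has parity $(-1)^{\ell-1}$. The condition therefore says that $h_Y$ is a polynomial of degree at most $\ell-3$ on $(-R,R)$. Let $R\uparrow R_*$. ∎

## B Proof of Theorem 2.6: The fourth-moment criterion

By Proposition 2.5, it suffices to treat $T$.

### B.1 The injective cases

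**Lemma B.1.** *If $T_\mu=T_\nu$ and every polynomial $h_Y$ has degree at most one, then $\mu=\nu$.*

*Proof.* For each $R<R_*$, we have $h_k=0$ for all $k\ge2$. Hence
$$q_\mu(\theta,t)-q_\nu(\theta,t)=c_0(\theta)+c_1(\theta)s(t)\quad\text{a.e.},$$
with $c_0,c_1\in L^2(\sigma)$. By Proposition 2.5, both coefficients are orthogonal to polynomials of degree at most two.

If $\int s^2=\infty$, square integrability forces $c_1=0$. In either case, integration in $t$ gives $c_0(\theta)=\theta\cdot\int y\,d(\mu-\nu)$. This is linear in $\theta$, so $c_0=0$.

Now suppose $\int s^2<\infty$. Then
$$\int(\theta\cdot y)^2\,d(\mu-\nu)=c_1(\theta)w(\theta),\qquad w:=\int_0^1s\,(q_\mu+q_\nu)\,dt.$$
The functions $s,q_\mu,q_\nu$ are nondecreasing in $t$, and $\int s=0$. Hence $\int sq_\mu$ and $\int sq_\nu$ are nonnegative, and
$$w\ge\Big|\int s\,(q_\mu-q_\nu)\,dt\Big|=|c_1|\int s^2.$$
Since $c_1w$ is a quadratic polynomial, it is orthogonal to $c_1$. Therefore
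$$0=\int c_1^2w\,d\sigma\ge\int s^2\,dt\int|c_1|^3\,d\sigma.$$
Thus $SW_2(\mu,\nu)=0$. ∎

If $T_\mu=T_\nu$, the degree condition of the lemma holds in each injective case of Theorem 2.6.

- If $\int\|x\|^4d\rho=\infty$, then $s^2\notin L^2(0,1)$, whereas $h_Y\circ s\in L^2(0,1)$.
- If $\mu,\nu$ are finitely supported, their quantiles can jump only at subset sums of their weights. So $h_Y$ is a step function.
- If $R_*=\infty$ and $\mu,\nu$ are compactly supported, then $h_Y$ is bounded on $\mathbb R$.
- If all exponential moments of $\mu,\nu$ are finite, their quantiles are $o(|\log(1-t)|)$ as $t\to1$, uniformly in $\theta$. For Gaussian $\rho$, this gives $h_Y(u)=o(u^2)$.

### B.2 An auxiliary result: prescribing directional quantiles

The decay of an inverse Radon transform is governed by the moment conditions that the data satisfy (Solmon, 1987). We use this principle for perturbations of quantiles, in a form that yields positivity.

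Fix an integer $J\ge2$ and $0<\delta<1/4$. Consider functions $Q_z:(0,1)\to\mathbb C$, indexed by $z$ in a complex disc about $0$, that are real for real $z$. Primes denote derivatives in $t$. We assume that $Q_z'$ is locally absolutely continuous and that $Q_z,Q_z',Q_z''$ are holomorphic in $z$. Statements about second derivatives hold outside a fixed null set of $t$.

Write $Q=Q_0$. The family is *admissible* if the following hold, with constants independent of $z$, $t$ and $\tau$.

**(A1)** We have $Q_{-z}(1-t)=-Q_z(t)$ and $Q'>0$ on $(0,1)$, and $Q''\ge0$ on $(\frac12,1)$. The map $(z,t)\mapsto Q_z(t)$ is smooth for $|t-\frac12|\le2\delta$.

**(A2)** For $t=1-\tau\ge\frac12+\delta$,
$$\tau Q'\asymp Q,\qquad\tau^2Q''\gtrsim Q,\qquad|Q_z^{(i)}-Q^{(i)}|\lesssim|z|\,Q^{(i)}\quad(i=0,1,2).$$

**(A3)** For $0<\tau\le\frac12-2\delta$, $A=(\tau,1-\tau)$ and $1\le j\le J$,
$$\Big|\int_A(Q_z^j-Q^j)\Big|\lesssim|z|\,\tau\,Q(1-\tau)^j,\qquad\int_A|Q|^{J+1}\lesssim\tau\,Q(1-\tau)^{J+1}.$$

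Put $e(\alpha)=(\cos\alpha,\sin\alpha)$. Fix a smooth cutoff $0\le\chi\le1$ that is symmetric about $\frac12$, equals $1$ on $|t-\frac12|\le\delta$, and is supported in $|t-\frac12|<2\delta$.

**Proposition B.2.** *Let $(Q_z)$ be admissible and let $L$ be an odd integer. For all small $\varepsilon>0$, there is a probability measure $\mu$ on $\mathbb R^2$ such that*
$$q_\mu(e(\alpha),t)=Q_{\varepsilon\cos L\alpha}(t).$$

*Proof.* Set $\omega_z=Q_z''/(Q_z')^2=-(1/Q_z')'$. Let $G(\alpha,t)$ and $\omega(\alpha,t)$ denote $Q_z(t)$ and $\omega_z(t)$ at $z=\varepsilon\cos L\alpha$.

For small $z$, conditions (A1) and (A2) give $|Q_z-Q|\lesssim|z|(1+|Q|)$ and $Q_z'=(1+O(|z|))Q'$ on $(0,1)$. In particular, $G$ is increasing in $t$. For $t\ge\frac12+\delta$, they also give
$$\omega_z=(1+O(|z|))\,\omega_0,\qquad\omega_0\gtrsim1/Q,\qquad\int_t^1\omega_0=1/Q'(t).\tag{3}$$
Both $Q$ and $Q'$ tend to infinity as $t\to1$.

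**Step 1: Fourier inversion.** Define
$$\Phi(\lambda e(\alpha))=\int_0^1e^{i\lambda G(\alpha,t)}\,dt.$$
This is consistent for $\lambda\in\mathbb R$, because $G(\alpha+\pi,1-t)=-G(\alpha,t)$. The function $\Phi$ is bounded and continuous, with $\Phi(0)=1$. By Bochner's theorem, it suffices to show that its inverse Fourier transform $f$, a real tempered distribution, is nonnegative.

Integration by parts gives $\lambda\Phi(\lambda e(\alpha))=-i\int_0^1\omega e^{i\lambda G}dt$. Inverting in polar coordinates yields
$$4\pi^2f=\int_0^1I_t\,dt,\qquad I_t(x)=\lim_{\eta\downarrow0}\operatorname{Re}\int_0^{2\pi}\frac{\omega(\alpha,t)\,d\alpha}{G(\alpha,t)-e(\alpha)\cdot x+i\eta},\tag{4}$$
in the sense of distributions. Fubini's theorem applies on the Fourier side, since $\omega$ is integrable and test functions have rapidly decreasing transforms. By symmetry, $I_{1-t}=I_t$.

**Step 2: A single quantile level.** Write $r=\|x\|$ and $\Delta(\alpha)=G(\alpha,t)-e(\alpha)\cdot x$. For small $\varepsilon$, the functions $G$ and $\omega$ are holomorphic in $\alpha$ near the strip $|\operatorname{Im}\alpha|\le2$. On its boundary,
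$$|e(\alpha)\cdot x|\ge r\sinh2>3.6\,r.$$

Suppose that $|Q(t)|\le2r$, and that either $|t-\frac12|\ge\delta$ or $r\ge1$. Then $|G|\le3r$ in the strip. By Rouché's theorem, $\Delta$ has exactly two zeros per period there.

If $\Delta$ takes both signs on the real axis, these zeros are real and simple. The limit in (4) is then a principal value, attained locally uniformly in $x$. Moving the contour to $\Gamma=[0,2\pi]+2i$ adds two half-residue terms, which are purely imaginary. Hence
$$I_t(x)=\operatorname{Re}\int_\Gamma\Big(\frac{\omega}{G-e(\alpha)\cdot x}-\frac{\omega_0}{Q-e(\alpha)\cdot x}\Big)d\alpha.\tag{5}$$
The subtracted term integrates to zero, as one sees by sending $\Gamma$ to $+i\infty$.

Now let $t\ge\frac12+\delta$, and put $M(x)=\min_{\alpha\in\mathbb R}\Delta(\alpha)$. On the real axis, $\omega>0$ and $\max\Delta>0$. If $M(x)>0$, then $I_t(x)=\int\omega/\Delta>0$. This includes the case $Q\ge2r$, where $\Delta\asymp Q$. If $M(x)<0$, then (5) applies, and its integrand is $O(\varepsilon\omega_0/r)$ by (3). Thus, outside the curve $\{M=0\}$,
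$$I_t(x)\ge c\,\frac{\omega_0}{Q}\quad\text{if }Q\ge2r,\qquad I_t(x)\ge-C\varepsilon\,\frac{\omega_0}{r}\quad\text{if }Q\le2r.\tag{6}$$

The distribution $I_t$ has no singular part on that curve. Indeed, near the curve, $\Delta/Q$ is a small analytic perturbation of $1-\cos(\alpha-\arg x)$. It has a unique minimum, which is nondegenerate, so $\Delta=M(x)+y^2$ in a Morse coordinate $y$. Put $a^2=-M-i\eta$ and use
$$\frac1{y^2-a^2}=\frac1{2a}\Big(\frac1{y-a}-\frac1{y+a}\Big).$$
Cauchy transforms of $C_c^1$ functions are bounded. So the integral in (4) is $O(1+|M(x)|^{-1/2})$, uniformly in $\eta$. This bound is locally integrable, because $M$ is concave and $M(0)>0$. By dominated convergence, $I_t$ is a locally integrable function.

**Step 3: Positivity on a ball.** Fix $r_1\ge\max\{1,2Q(\frac12+2\delta)\}$, and work on $\{r<2r_1\}$. We have
$$\int\chi I_t\,dt=\int_0^{2\pi}H_{\varepsilon\cos L\alpha}\big(e(\alpha)\cdot x\big)\,d\alpha,\qquad H_z(v)=\mathrm{p.v.}\int\frac{\chi\,\omega_z}{Q_z-v}\,dt.$$
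After the substitution $u=Q_z(t)$, the function $H_z$ is the Hilbert transform of a smooth compactly supported function that depends smoothly on $z$. Hence $\|H_z-H_0\|_\infty\lesssim|z|$.

For $\varepsilon=0$ and $t\ne\frac12$, direct evaluation gives
$$I_t=2\pi|\omega_0|\,(Q^2-r^2)^{-1/2}\,\mathbf 1_{r<|Q|}\ge0.$$
Therefore $\int\chi I_t\,dt\ge-C\varepsilon$. Applying (6) to the remaining levels gives
$$4\pi^2f\ge-C\varepsilon-C\varepsilon\int_{1/2+\delta}^1\frac{\omega_0}{Q}\,dt+c\int_{\{Q\ge4r_1\}}\frac{\omega_0}{Q}\,dt.$$
This is positive for small $\varepsilon$.

**Step 4: Positivity outside a ball.** On $\{r>r_1\}$, each $I_t$ is a function with negative part at most $C(1+|\omega_0(t)|)$. By Tonelli's theorem, it suffices to prove $\int_0^1I_t(x)\,dt\ge0$ for almost every such $x$.

Choose $\tau$ with $Q(1-\tau)=r/2$, and put $A=(\tau,1-\tau)$. Since $(1-t)Q'\asymp Q$, the interval $\{2r\le Q\le4r\}$ has length comparable to $\tau$. On it, $I_t(x)\gtrsim r^{-2}$ by (3) and (6). Moreover, $\int_{A^c}|\omega_0|=2/Q'(1-\tau)\asymp\tau/r$. Hence (6) gives
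$$\int_{A^c}I_t(x)\,dt\ge(c-C\varepsilon)\,\tau r^{-2}.\tag{7}$$

For $t\in A$ we have $|G|\le3r/4$, so $\Delta$ changes sign and (5) applies. Fix $\alpha\in\Gamma$, and write $\zeta=e(\alpha)\cdot x$ and $z=\varepsilon\cos L\alpha$. Integration by parts gives
$$\int_A\frac{\omega_z}{Q_z-\zeta}\,dt=-\Big[\frac1{Q_z'(Q_z-\zeta)}\Big]_\tau^{1-\tau}-\int_A\frac{dt}{(Q_z-\zeta)^2}.$$
We compare the right side with its value at $z=0$. By (A2), the boundary terms change by $O(\varepsilon\tau r^{-2})$. For the integral, expand
$$(u-\zeta)^{-2}=\sum_{j=0}^J(j+1)u^j\zeta^{-j-2}+\mathcal R(u),\qquad|\mathcal R'(u)|\lesssim|u|^Jr^{-J-3}\quad(|u|\le r).$$
By (A3), the integrals of the polynomial terms change by $O(\varepsilon\tau r^{-2})$. The integral of the remainder changes by at most
$$C\varepsilon r^{-J-3}\int_A(1+|Q|)^{J+1}\lesssim\varepsilon\tau r^{-2}.$$
Here we used (A3) and the fact that $\int_A|Q|^{J+1}$ is bounded below.

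Thus $|\int_AI_t(x)\,dt|\lesssim\varepsilon\tau r^{-2}$. Together with (7), this proves positivity for small $\varepsilon$, uniformly in $r>r_1$. ∎

### B.3 A base quantile function

The slices of $\rho$ have density
$$u\mapsto c_d\int R^{-1}(1-u^2/R^2)_+^{(d-1)/2}\,d\kappa(R).$$
This density is even and is positive on $(-R_*,R_*)$. It is nonincreasing and locally absolutely continuous for $u>0$.

It is also smooth near $0$. Indeed, a cutoff splits $\rho$ into a smooth compactly supported density and a mixture of uniform measures on spheres with radii bounded below. Both parts have smooth slices near $0$.

Consequently, $s$ is odd about $\frac12$, its derivative is positive and locally absolutely continuous, and $s''\ge0$ on $(\frac12,1)$. Choose $\delta$ so that $s$ is smooth on $|t-\frac12|\le2\delta$.

Let $J$ be even. Suppose that $V>0$ is smooth on $(0,\infty)$, that $V''$ is strictly decreasing, and that
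$$\beta_-V\le-\tau V'\le\beta_+V,\qquad\tau^2V''\gtrsim V,\qquad V(\tau)\gtrsim1+|s(\tau/2)|^J\ \ \text{for }\tau\le\tfrac12,\tag{8}$$
where $\beta_->1/(J+1)$. Define
$$Q(t)=V(1-t)-V(t)+g(s(t)),\qquad g(u)=u(1+u^2)^{(J-1)/2}.$$

**Lemma B.3.** *The function $Q$ satisfies all the conditions in (A1)–(A3) that involve only $Q$. For $t=1-\tau\ge\frac12+\delta$, we have $Q(t)\asymp V(\tau)$. In the same range, each fixed polynomial $P$ of degree at most $J$ satisfies*
$$|(P\circ s)^{(i)}|\lesssim Q^{(i)}\qquad(i=0,1,2).\tag{9}$$
*Finally, if $j\beta_+<1$, then $\int_{A^c}|Q|^j\lesssim\tau Q(1-\tau)^j$ in the notation of (A3).*

*Proof.* The function $g\circ s$ is nonnegative, increasing and convex on $(\frac12,1)$. Together with the monotonicity of $V$ and $V''$, this gives (A1). Convexity and (8) also give
$$\tau\,(g\circ s)'(1-\tau)\le2g(s(1-\tau/2))\lesssim V(\tau).$$
For $t\ge\frac12+\delta$, the ratios $V(t)/V(\tau)$ and $V''(t)/V''(\tau)$ are bounded by a constant smaller than one, and $|V'(t)|\le|V'(\tau)|$. Hence
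$$Q\asymp\tau Q'\asymp V(\tau),\qquad\tau^2Q''\gtrsim V(\tau),\qquad Q^{(i)}\ge(g\circ s)^{(i)}\quad(i=0,1,2).$$

For $u\ge s(\frac12+\delta)$, we have $|P^{(i)}(u)|\lesssim u^{J-i}\asymp g^{(i)}(u)$. Since $s',s''\ge0$, the chain rule gives (9).

Finally, (8) gives $V(u)\le V(\tau)(u/\tau)^{-\beta_-}$ for $u\ge\tau$, and $V(u)\le V(\tau)(u/\tau)^{-\beta_+}$ for $u\le\tau$. Integrating these bounds gives the two integral estimates. ∎

### B.4 References with finite fourth moment

Assume $\int s^4<\infty$, and take $J=2$. Set
$$V(\tau)=\int_0^{1/2}K(\tau/u)\,\big(1+s(u)^2\big)\,\frac{du}u,\qquad K(y)=y^{-2/5}(1+y)^{-1/5}.$$
The integral converges by the Cauchy–Schwarz inequality. The kernel $K$ is completely monotone, hence log-convex, and $\frac25\le-yK'/K\le\frac35$. In particular, $y^2K''\ge\frac4{25}K$. Restricting the integral to $\tau/4\le u\le\tau/2$ gives $V(\tau)\gtrsim1+s(\tau/2)^2$. Thus $V$ meets the assumptions of Section B.3, with $\beta_-=\frac25$ and $\beta_+=\frac35$.

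By Minkowski's inequality,
$$\|V\|_{L^2}\le\|1+s^2\|_{L^2}\int_0^\infty K(y)\,y^{-1/2}\,dy<\infty.$$
Hence $Q\in L^2(0,1)$.

Put $\psi=s^2-\int_0^1s^2$, and define
$$Q_z=Q\sqrt{1-z^2w}+z\psi,\qquad w=(1-\chi)\frac{\psi^2}{Q^2}+\chi\,\frac{\int\chi\psi^2}{\int\chi Q^2}.$$
The function $w$ is bounded by (9). Both $w$ and $\psi$ are symmetric about $\frac12$, so (A1) holds.

For $t=1-\tau\ge\frac12+\delta$, Lemma B.3 gives
$$|w'|\lesssim\tau^{-1},\qquad|w''|\lesssim Q''/Q+\tau^{-2}\lesssim Q''/Q.$$
The product rule and (9) then give (A2).

For (A3), use parity and the fact that $A\supset\operatorname{supp}\chi$. They give
$$\int_A(Q_z^2-Q^2)=z^2\int_A(\psi^2-Q^2w)=0,\qquad\int_A(Q_z-Q)=-z\int_{A^c}\psi.$$
The last term is $O(|z|\tau Q(1-\tau))$ by Lemma B.3, since $\beta_+<1$.

The family is therefore admissible, and $Q_z-Q_{-z}=2z\psi$.

### B.5 References with all moments finite

Take an even $J\ge p$ and $V(\tau)=\tau^{-\beta}$, where $1/(J+1)<\beta<1/J$. Markov's inequality gives the last condition in (8), and $Q\in L^J(0,1)$. We look for
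$$Q_z=Q+zs^J+\sum_{i=0}^{J-1}a_i(z)s^i\quad\text{such that}\quad\int_0^1(Q_z^j-Q^j)=0\quad(1\le j\le J).$$
These are polynomial equations in $(z,a)$ with real coefficients. By Andréief's identity, their Jacobian determinant in $a$ at the origin is a positive multiple of
$$\int_{(0,1)^J}\prod_{i<j}\big(Q(t_j)-Q(t_i)\big)\big(s(t_j)-s(t_i)\big)\,dt_1\cdots dt_J>0.$$

The implicit function theorem gives a locally unique holomorphic solution $a(z)=O(|z|)$, which is real for real $z$. The function $-Q_z(1-t)$ solves the same equations with parameter $-z$. Uniqueness therefore gives the symmetry in (A1).

Condition (A2) follows from (9). Condition (A3) follows from Lemma B.3, because $J\beta<1$ and
$$\int_A(Q_z^j-Q^j)=-\int_{A^c}(Q_z^j-Q^j).$$

### B.6 The counterexamples

Sections B.4 and B.5 each provide an admissible family with $Q\in L^J$ and
$$Q_z-Q_{-z}=\sum_{i=0}^Jb_i(z)s^i,$$
where the $b_i$ are odd and $b_J(z)=2z$.

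Apply Proposition B.2 with $L=J+3$. Regard the resulting $\mu\in\mathcal P_J$ as a measure on $\mathbb R^2\times\{0\}\subset\mathbb R^d$, and let $\nu$ be its image under $y\mapsto-y$. For $\theta=(\lambda e(\alpha),\theta')$ with $\lambda\ge0$, the function in (1) is
$$h(\theta,u)=\lambda\sum_{i=0}^Jb_i(\varepsilon\cos L\alpha)\,u^i.$$
It is not zero, so $\mu\ne\nu$.

Each coefficient changes sign under $\alpha\mapsto\alpha+\pi/L$, so its frequencies are odd multiples of $L$. A harmonic $Y\in\mathcal H_\ell$ has frequencies at most $\ell$ in $\alpha$. Thus $h_Y=0$ when $\ell<L$. When $\ell\ge L$, the function $h_Y$ is a polynomial of degree at most $J\le\ell-3$.

Proposition 2.5 gives $T_\mu=T_\nu$. This completes the proof of Theorem 2.6. ∎

## C Proof of Theorem 2.7: Sharp stability

### C.1 The upper bounds

Fix a dominated $R$, and let $h_{k,\ell}$ be the component of $h_k$ in $\mathcal H_\ell$. Since $D^*D=1-\Delta_{\mathbb S}$, formula (2) and Lemma A.2 give
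$$\|T_\mu-T_\nu\|^2_{L^2(\rho^R)}\le\sum_k\sum_{\ell\le k+1}\frac{1+\ell(\ell+d-2)}{n_k}\,\|h_{k,\ell}\|^2.\tag{10}$$

Let $d\ge3$. Keeping the first and last factors of $n_k=\prod_{i=1}^{d-1}(1+k/i)$ gives
$$d\,n_k\ge\frac d{d-1}(k+1)(k+d-1)\ge1+(k+1)(k+d-1).$$
So the right side of (10) is at most $d\,\|h\|^2_{L^2(\sigma\otimes\bar\rho^R)}$. Integration against $\kappa$ gives the bound $d\,SW_2^2(\mu,\nu)$. Translating $\mu$ by a vector adds that vector to $T_\mu$, which proves the equality statement.

Let $d=2$. Then $n_k=k+1$, and $\sqrt{1+\ell^2}\le\sqrt2\,(k+1)$ in (10). By the Cauchy–Schwarz inequality, the right side is at most
$$\sqrt2\,\Big(\sum_k\|h_k\|^2\Big)^{1/2}\Big(\sum_k\|Dh_k\|^2\Big)^{1/2}.$$
Integrate against $\kappa$ and apply Cauchy–Schwarz again. This gives
$$\|T_\mu-T_\nu\|_{L^2(\rho)}^2\le\sqrt2\,SW_2(\mu,\nu)\,\|m_\mu-m_\nu\|_{L^2}\le W_2(\mu,\nu)\,\mathcal D_2(\mu,\nu).$$
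On the unit disc, $\mathcal D_2\le2$.

### C.2 Optimality in the plane

Let $\mu_N$ be uniform on the $N$-th roots of unity, and let $\nu_N$ be its rotation by $\pi/N$. Then $W_2(\mu_N,\nu_N)\le\pi/N$. It suffices to prove $\|T_{\mu_N}-T_{\nu_N}\|_{L^2(\rho)}^2\gtrsim1/N$ for large $N$.

Put
$$a(\alpha)=\operatorname{dist}\Big(\alpha,\frac{2\pi}N\mathbb Z\Big)-\frac\pi{2N},\qquad\beta_j=\Big(j-\frac12\Big)\frac\pi N.$$
The $j$-th largest projection of $\mu_N$ onto $e(\alpha)$ is $\cos(\beta_j-(-1)^ja(\alpha))$. For $\nu_N$, replace $a$ by $-a$. Therefore
$$h(e(\alpha),u)=f(\alpha)v(u),\qquad f=2\sin a,$$
where $v(u)=(-1)^j\sin\beta_j$ when $1-F(u)\in(\frac{j-1}N,\frac jN)$.

The function $-f(\alpha)\cos N\alpha$ is nonnegative, with mean of order $1/N$. Hence the frequency-$N$ component $f_N$ of $f$ satisfies $\|Df_N\|\gtrsim1$.

Fix $R<R_*$ and expand $v=\sum_kv_kU_k$. By parity, $v_k=0$ unless $k\equiv N+1\pmod 2$. For such $k>N$ we have $\Pi_kDf_N=Df_N$, and so
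$$\langle\Pi_kDf,Df_N\rangle=\langle Df,Df_N\rangle=\|Df_N\|^2.$$
Thus $\|\Pi_kDf\|\gtrsim1$, and (2) gives
$$\|T_{\mu_N}-T_{\nu_N}\|^2_{L^2(\rho)}\gtrsim\sum_{k>N}\frac{v_k^2}{k+1}.\tag{11}$$

In the plane, the $U_k$ are Chebyshev polynomials of the second kind. Hence
$$\tilde v(\varphi):=v(R\cos\varphi)\sin\varphi=\sum_kv_k\sin(k+1)\varphi.$$
This function is bounded by $1$ and has total variation $O(N)$. So $\sum_k v_k^2\lesssim1$ and $|v_k|\lesssim N/(k+1)$.

On $[\pi/3,2\pi/3]$, the function $\tilde v$ has modulus bounded below, and it changes sign at points whose spacing is comparable to $1/N$. For small $b>0$, Parseval's identity therefore gives
$$\sum_kv_k^2\min\Big\{1,\frac{(k+1)^2b^2}{N^2}\Big\}\gtrsim\|\tilde v(\cdot+b/N)-\tilde v\|_{L^2}^2\gtrsim b.$$
The terms with $k\le N$ contribute $O(b^2)$, and those with $k>BN$ contribute $O(1/B)$. Choose $b$ small and then $B$ large, independently of $N$. This gives $\sum_{N<k\le BN}v_k^2\gtrsim1$, so the right side of (11) is at least $c/N$. ∎
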